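\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\BiInt}{\mathtt{BiInt}}
\newcommand{\Int}{\mathtt{Int}}
\newcommand{\DT}{(\mathit{DT})}
\newcommand{\excl}{\mathbin{-\!\!<}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\Nb}{\mathit{Nb}}
\newcommand{\Exit}{\mathit{Exit}}
\newcommand{\Fork}{\mathit{Fork}}

\begin{document}
\title{One Rule Axiomatises Global Bi-Intuitionistic Consequence
over Finite Di-trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Buisman and Gor\'e showed that every non-theorem of propositional
bi-intuitionistic logic fails on a finite di-tree, that is, a finite
poset whose Hasse diagram is a tree. The corresponding statement is
false for rules that preserve truth at all worlds. We ask which rules,
with finitely many premises, are valid on finite di-trees. We give one
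explicit rule which, added to Rauszer's Hilbert calculus, derives exactly
these. The proof compresses every obstruction to a finite di-tree
counter-model into a bounded number of definable sets. We also show that
the rules of finite posets with outerplanar diagrams, or with diagrams of
treewidth at most $w$ for a fixed $w\geq2$, have no finite axiomatisation.
\end{abstract}

\section{Introduction}

Propositional intuitionistic logic ($\Int$) is complete for finite trees.
By the deduction theorem, this is as true of rules as it is of formulae:
a rule that is valid on all finite trees is derivable in $\Int$.

Rauszer's bi-intuitionistic logic ($\BiInt$) \cite{rauszer} has a further
connective $\excl$, called exclusion, which inspects the predecessors of
a world. Counter-models therefore branch both upwards and downwards.
From their cut-free calculus, Buisman and Gor\'e \cite[Section~5]{bg}
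deduced that a formula is a theorem of $\BiInt$ if and only if it is
valid on all finite \emph{di-trees}, the frames generated by arbitrarily
oriented finite trees. These frames also appear in the work of Pinto and
Uustalu \cite{pu}, and as the shapes of the polytree sequents of Lyon,
Shillito and Tiu \cite{lst}.

However, local and global consequence differ in $\BiInt$, and the latter
lacks the usual deduction theorem \cite{gs,ds}. The di-tree theorem does
not extend to global consequence. Premises that hold at every world can
demand a new neighbour at each leaf, so that a counter-model can be finite
only by closing a cycle. This raises a question that we have not found in
the literature: \emph{what must be added to $\BiInt$ to obtain the rules
valid on finite di-trees, and does a finite addition suffice?}

The closest axiomatisations that we know concern trees with a root.
Bezhanishvili, Martins and Moraschini \cite{bmm} study the
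bi-intuitionistic logics of trees and of co-trees, which are obtained by
adding axioms. Blackburn and Meyer-Viol \cite{bm} axiomatise finite trees
in a modal language that distinguishes the direction of the root from
that of the leaves. Neither approach applies here. No new axiom is sound,
and the order of a di-tree does not say which way its leaves lie.

We prove that one rule, $\DT$, suffices (Theorems~\ref{sound}
and~\ref{complete}). Consequently the bi-Heyting algebras of finite
di-trees generate a finitely based quasivariety. The result depends on
the complete absence of cycles. If a class of finite frames contains all
those whose diagram is a cactus, and its diagrams exclude some fixed
minor, then its rules have no finite axiomatisation (Theorem~\ref{nfa}).

An infinite axiomatisation is much easier to find. A fixpoint argument on
types, in the tradition of Pratt \cite{pratt}, shows that the only
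obstruction to a finite di-tree counter-model is a system of walks that
never immediately return to the preceding type. One could forbid each
such system by a separate rule. The difficulty is that these systems use
unboundedly many types, and that merging types loses track of what lies
between two worlds. We instead keep a sparse set of places at which
progress is recorded. For this we borrow two combinatorial ideas: the
greedy choice of an independent set one colour at a time, familiar from
distributed computing (see \cite{linial}), and the semi-kernel theorem of
Chv\'atal and Lov\'asz \cite{cl}.

Section~\ref{syntax} fixes notation and Section~\ref{rule} presents $\DT$.
Sections~\ref{soundness} and~\ref{completeness} establish soundness and
completeness. Section~\ref{cycles} treats frames with cycles, and
Section~\ref{conclusion} lists some remaining questions.

\section{Syntax and Semantics of $\BiInt$}\label{syntax}

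Formulae are built from atoms, $\top$ and $\bot$ using $\wedge$, $\vee$,
$\to$ and $\excl$. We write $\neg\varphi$ for $\varphi\to\bot$ and
${\sim}\varphi$ for $\top\excl\varphi$.

\begin{definition}[Frame]
A frame is a non-empty poset $(X,\leq)$ of worlds. For $Z\subseteq X$,
its upward and downward closures are $\up Z$ and $\dn Z$. The set $Z$ is
convex if $\up Z\cap\dn Z\subseteq Z$. The diagram of a finite frame is
the undirected graph of its covering pairs. A finite di-tree is a finite
frame whose diagram is a tree.
\end{definition}

Edges, paths, walks and components always refer to the diagram. A
\emph{move}, in any frame, is an ordered pair of comparable, possibly
equal, worlds. In a finite di-tree each move is realised by a unique
monotone path, which lies in every convex set containing its ends.

\begin{definition}[Model]
A model assigns to each atom $p$ an upset $\sem p$ of a frame. The
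constants, $\wedge$ and $\vee$ are interpreted set-theoretically, and
\[
\sem{\varphi\to\psi}=X\setminus\dn(\sem\varphi\setminus\sem\psi),
\qquad
\sem{\varphi\excl\psi}=\up(\sem\varphi\setminus\sem\psi).
\]
A formula $\varphi$ holds in the model if $\sem\varphi=X$. It is a global
consequence of $\Gamma$ if it holds in every model in which all of
$\Gamma$ holds.
\end{definition}

\begin{definition}[Rule]
A rule $\Gamma/\varphi$ consists of a finite set $\Gamma$ of premises and
a conclusion $\varphi$. It is valid on a frame if $\varphi$ holds in every
model of $\Gamma$ on that frame. It is derivable from a set $R$ of rules
if $\varphi$ belongs to the least set that contains $\Gamma$ and is closed
under global consequence and under substitution instances of $R$.
\end{definition}

Rauszer's Hilbert calculus, with modus ponens and the unrestricted rule
$\varphi/\neg{\sim}\varphi$, is sound and strongly complete for global
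consequence \cite{gs}. So derivability from $R$ is derivability in that
calculus extended by $R$. If $R$ is valid on a frame, then so is every
rule derivable from $R$.

We shall write rules as inclusions between sets, using the familiar link
between $\BiInt$ and tense logic \cite{wolter}. A \emph{term} is built
from parameters by Boolean operations, $\up$ and $\dn$. A subset of a
model is \emph{definable} if it is a finite union of sets
$\sem\varphi\setminus\sem\psi$.

\begin{lemma}\label{terms}
Definable sets are closed under Boolean operations, $\up$ and $\dn$.
Moreover, let $I$ be an implication from finitely many inclusions between
terms to another such inclusion. From $I$ we can compute a rule $\rho$
such that:
\begin{enumerate}
\item $\rho$ is valid on a frame iff $I$ is true for all convex values of
its parameters;
\item if the formulae holding in a model are closed under the instances
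of $\rho$, then $I$ is true for all definable convex values of its
parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
Closure under Boolean operations follows by disjunctive normal form. If
$Z=\bigcup_i(\sem{\varphi_i}\setminus\sem{\psi_i})$, then
\[
\up Z=\sem{\textstyle\bigvee_i(\varphi_i\excl\psi_i)},\qquad
X\setminus\dn Z=\sem{\textstyle\bigwedge_i(\varphi_i\to\psi_i)},
\]
and $Z$ is empty iff the last formula holds. These translations do not
depend on the model. Read each parameter as $\sem p\setminus\sem q$ with
fresh atoms $p,q$. Each inclusion then says that a particular formula
holds, which gives $\rho$. Differences of upsets are convex. Conversely,
a convex $Z$ is the difference of the upsets $\up Z$ and
$X\setminus\dn Z$, which are truth sets of formulae when $Z$ is
definable. \qed
\end{proof}

\section{Our Rule $\DT$}\label{rule}

The premises of $\DT$ describe a walker who can always make further
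progress. Its conclusion says that the walker has nowhere to start.

\subsection{Gates}

\begin{definition}[Gate]
A gate is a pair $(T,B)$ of sets such that $T\cup B$ is convex,
$T\cap\dn B=\emptyset$, $T\subseteq\up B$ and $B\subseteq\dn T$. In a
finite frame, a $(T,B)$-edge is an edge with upper end in $T$ and lower
end in $B$.
\end{definition}

Both parts of a gate are convex, and being a gate is expressed by four
inclusions. In a finite frame, each world of $T$ is joined within $T$ to
the upper end of a $(T,B)$-edge, and dually for $B$.

Our rule uses an upset $U$, whose complement we denote by $V$, and two
gates. The \emph{one-way gate} $(H,L)$ may only be crossed downwards. The
\emph{two-way gate} $(T,B)$ may be crossed in either direction.

\begin{definition}[Legal move]
A move $(x,y)$ is legal if $y\leq x$, or $x\notin\dn L$, or
$y\notin\up H$. The worlds with a legal move into $Z$ form the set
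\[
\Diamond Z=\up Z\cup(\dn Z\setminus\dn L)\cup\dn(Z\setminus\up H).
\]
\end{definition}

\subsection{Exits and Forks}

After crossing the two-way gate upwards, the walker explores the convex
set $\Omega=V\setminus\dn B$. The worlds with a move inside $\Omega$ to
$Z$ form the set
\[
\langle\Omega\rangle Z=
\Omega\cap\bigl(\up(Z\cap\Omega)\cup\dn(Z\cap\Omega)\bigr).
\]
We measure distance from $T$ by the layers
\[
D_0=T,\qquad
D_k=\Omega\cap\up D_{k-1}\ \ (k\text{ odd}),\qquad
D_k=\Omega\cap\dn D_{k-1}\ \ (k>0\text{ even}).
\]
When $(T,B)$ is a gate inside $V$, these form an increasing sequence of
convex subsets of $\Omega$. For $k\geq1$, a move inside $\Omega$ from
$D_k$ ends in $D_{k+1}$.

\begin{definition}[Exit]
The set of exits is
$\Exit=\Diamond U\cup\bigl(\up(V\cap\dn B)\setminus\up T\bigr)$.
\end{definition}

\begin{definition}[Fork]\label{forkdef}
Let $A,A'$ be convex and let $k$ be odd. The set $\Fork_k(A,A')$ consists
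of those $x\in\Omega\cap A\cap A'$ for which there are $p,z\leq x$ with
\[
p\in(D_k\cap A)\setminus A',\qquad
z\in(D_k\cap A')\setminus A,\qquad
p\notin\dn(D_{k-1}\cap A\cap A').
\]
For even $k>0$, replace $p,z\leq x$ by $p,z\geq x$ and the displayed
$\dn$ by $\up$.
\end{definition}

The conditions on $p$ and $z$ are independent, so $\Fork_k(A,A')$ is given
by a term. The \emph{mirror image} of these definitions exchanges $T$ with
$B$ and reverses the order, but leaves the sets $V$ and $\Diamond U$
unchanged.

\subsection{The Rule}

\begin{definition}[The rule $\DT$]
The rule $\DT$ is obtained by Lemma~\ref{terms} from the following
premises and the conclusion $U\cup T=\emptyset$:
\begin{description}
\item[(P1)] $\up U\subseteq U$, the pairs $(H,L)$ and $(T,B)$ are gates,
$H\subseteq U$, and $T\cup B\subseteq V$;
\item[(P2)] $U\subseteq\Diamond^{13}H$;
\item[(P3)] $L\subseteq\Diamond^{6}(U\cup T)$;
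\item[(P4)] $T\subseteq\langle\Omega\rangle^{10}
\bigl(\Exit\cup\bigcup_{k=1}^{6}\Fork_k(A_k,A'_k)\bigr)$;
\item[(P5)] the mirror image of (P4), with twelve new parameters in place
of the $A_k,A'_k$.
\end{description}
\end{definition}

There are 29 parameters, so the rule has 58 atoms.

\subsection{Examples}

In both examples, parameters that are not mentioned are empty.

\begin{example}\label{diamond}
Consider the diamond $0<a,b<1$, where $a$ and $b$ are incomparable. Put
$U=H=\{1\}$ and $L=\{a\}$. The moves along $a,0,b,1$ are legal, so all
premises are true and $\DT$ fails. We can also refute it by putting just
$T=\{1\}$ and $B=\{a\}$. Then $b$ is an exit for both (P4) and (P5).
\end{example}

\begin{example}
Place a second diamond $0'<a',b'<1'$ above the first, with $1<0'$. Put
$T=\{0'\}$ and $B=\{1\}$. There are no exits. However, $1'$ belongs to
$\Fork_1(\{a',1'\},\{b',1'\})$, and $0$ is a fork in the mirror image, so
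$\DT$ fails again. The forks let the walker turn round without retracing
an edge.
\end{example}

\section{Soundness}\label{soundness}

\subsection{Proof Outline}

Fix a finite di-tree and convex sets satisfying (P1)--(P5), and suppose
that $U\cup T\neq\emptyset$. We first find a region from which $U$ cannot
be reached. Inside it, we show that every crossing of the two-way gate
has another crossing strictly ahead of it.

\subsection{Gates and Forks in a Di-tree}

\begin{lemma}\label{sink}
Some component $K$ of $V$ meets $T$ and is disjoint from $\Diamond U$.
\end{lemma}

\begin{proof}
Call a walk legal if it never crosses an $(H,L)$-edge upwards. Legal moves
are realised by legal walks. Walks inside $V$ are legal too, since
$H\subseteq U$. In a tree, successive crossings of one edge have opposite
directions. Hence a legal walk crosses each $(H,L)$-edge at most once.

By (P2) and (P3), every world of $U$ starts a legal walk that crosses an
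$(H,L)$-edge and ends in $U\cup T$. If every world of $T$ had a legal walk
to $U$, we would obtain legal walks with arbitrarily many such crossings.
So some $y\in T$ has no legal walk to $U$. Let $K$ be its component in
$V$. \qed
\end{proof}

\begin{lemma}\label{twoedges}
If a component $C$ of $\Omega$ meets $\Fork_k(A,A')$, then two distinct
$(T,B)$-edges have their upper ends in $C$.
\end{lemma}

\begin{proof}
Let $k$ be odd, and take $x\in C$ and $p,z\leq x$ as in
Definition~\ref{forkdef}. Let $m$ be the first common vertex of the upward
paths from $p$ and $z$ to $x$. By convexity $m\in A\cap A'$. Thus
$m\neq p,z$ and $m\notin D_{k-1}$, and removing $m$ separates $p$ from $z$.

Since $p\in D_k$, there is a downward path in $\Omega$ from $p$ to
$D_{k-1}$. It avoids $m$ because $p<m$. By convexity of the layers, we can
continue inside $D_{k-1}$ to $T$, and then inside $T$ to the upper end of
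a $(T,B)$-edge. The whole walk avoids $m$. The same construction from $z$
reaches an upper end on another side of $m$.

For even $k$, reverse the directions of the paths from $p,z$ to $x$ and
to $D_{k-1}$. \qed
\end{proof}

\subsection{Main Soundness Proof}

\begin{theorem}[Soundness]\label{sound}
The rule $\DT$ is valid on every finite di-tree.
\end{theorem}

\begin{proof}
Continue with the supposition above and take $K$ from Lemma~\ref{sink}.
A \emph{crossing} is a $(T,B)$-edge in $K$ with a chosen direction. At
least one exists. For a crossing $e$, let $Z_e$ be the component that
contains its head when its edge is deleted from the tree. Choose $e$ with
$Z_e$ minimal. We may assume that $e$ points upwards, since otherwise the
mirror image of our argument applies, using (P5).

Let $y\in T$ be the head of $e$, and let $C$ be its component in $\Omega$.
Then $C\subseteq K\cap Z_e$, and $C$ contains no $(T,B)$-edge. By (P4),
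$C$ contains a fork or an exit.
\begin{description}
\item[Fork:] By Lemma~\ref{twoedges}, another $(T,B)$-edge has its upper
end in $C$. Direct it downwards and call it $e'$.
\item[Exit:] Since $K$ avoids $\Diamond U$, some $w\in C\setminus\up T$
lies above a world $z\in V\cap\dn B$. Walk from $y$ to $w$ inside $C$,
down to $z$, and then up through $B$ to $T$. This walk stays in $K$. It
crosses no $(T,B)$-edge downwards, and crosses some $(T,B)$-edge upwards.
Call the latter crossing $e'$.
\end{description}
In both cases the edge of $e'$ lies within $Z_e$, and $y$ is on the tail
side of $e'$. Therefore $Z_{e'}\subsetneq Z_e$, a contradiction. \qed
\end{proof}

\section{Completeness}\label{completeness}

\subsection{Proof Outline}

Fix a model, possibly infinite, and a finite subformula-closed set
$\Sigma$. We try to build a finite di-tree from the $\Sigma$-types of this
model. The obstacles are certain \emph{open} pairs of types. From pairs
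that are open in both directions we construct $(T,B)$, and from the other
open pairs we construct $U$ and $(H,L)$. We then supply the forks. Each
construction has finitely many stages and preserves definability. The
number of stages depends on $\Sigma$, but the number of resulting sets
does not.

\subsection{Types and Open Pairs}

\begin{definition}[Type]
The type of a world $x$ is
$\tp(x)=\{\varphi\in\Sigma\mid x\in\sem\varphi\}$. We consider only types
that occur in the fixed model, and write $[t]$ for the set of worlds of
type $t$. The set $\Nb(x)$ of neighbouring types consists of
\begin{enumerate}
\item the inclusion-minimal members of
$\{\tp(y)\mid y\geq x\}\setminus\{\tp(x)\}$, and
\item the inclusion-maximal members of
$\{\tp(y)\mid y\leq x\}\setminus\{\tp(x)\}$.
\end{enumerate}
\end{definition}

Types increase along $\leq$. The sets $[t]$ and $\{x\mid u\in\Nb(x)\}$
are definable.

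\begin{lemma}\label{truth}
Label a finite frame by types, increasing along its order. Suppose that
each node $n$ has a witness: a world $x$ whose type is the label of $n$,
such that every member of $\Nb(x)$ labels a node comparable with $n$.
Interpret atoms according to the labels. Then the formulae of $\Sigma$
true at each node are exactly those in its label.
\end{lemma}

\begin{proof}
We use induction on formulae. Only $\to$ and $\excl$ need attention, and
they are dual. If $\alpha\to\beta$ is in the label of $n$, it is in every
label above $n$. Each of these labels that contains $\alpha$ therefore
contains $\beta$.

Otherwise choose a maximal $n'\geq n$ whose label omits $\alpha\to\beta$,
and let $x$ be its witness. Some $y\geq x$ makes $\alpha$ true and $\beta$
false. If $\tp(y)\neq\tp(x)$, there is $u\in\Nb(x)$ with
$\tp(x)\subsetneq u\subseteq\tp(y)$. This type omits $\alpha\to\beta$ and
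labels a node strictly above $n'$, contrary to maximality. So the label
of $n'$ contains $\alpha$ and omits $\beta$. \qed
\end{proof}

\begin{definition}[Open pair]
Consider ordered pairs of distinct comparable types. The closed pairs
form the least set such that $(s,t)$ is closed whenever, for some
$x\in[t]$, all pairs $(t,u)$ with $u\in\Nb(x)\setminus\{s\}$ are closed.
The remaining pairs are open. A step is a move $(x,y)$ such that
$\tp(y)\in\Nb(x)$ and $(\tp(x),\tp(y))$ is open.
\end{definition}

The worlds with an upward step, or a downward step, into a given
definable set form a definable set. The definition also gives the
following continuation property:
\begin{quote}
(C) If $(s,t)$ is open, then every world of type $t$ starts a step to a
world whose type is not $s$.
\end{quote}

\begin{lemma}\label{build}
If there is no open pair, then every type occurs in a finite di-tree
model whose types all occur in the fixed model.
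\end{lemma}

\begin{proof}
Label the root with the desired type, choose a witness $x$ of that type,
and add a child for each member of $\Nb(x)$. At a node labelled $t$ with
parent labelled $s$, choose a witness $x$ that first makes $(s,t)$ closed
in the inductive definition. Add a child for each member of
$\Nb(x)\setminus\{s\}$. The stages at which the pairs became closed
decrease along each branch, so the tree is finite. Orient its edges by
inclusion of labels and apply Lemma~\ref{truth}. \qed
\end{proof}

\subsection{The Two-way Gate}

\begin{lemma}\label{twoway}
There is a definable gate $(T,B)$ with the following properties, where
$N=\up\dn\up\dn T$.
\begin{enumerate}
\item If $(y,z)$ is a downward step and $(\tp(z),\tp(y))$ is also open,
then $y\in N$.
\item Let $y\in T$ have type $t$. All worlds of $T$ comparable with $y$
have type $t$. Moreover, there is an open pair $(r,t)$ such that every
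downward step $(x,z)$ with $x\geq y$ and $z\in\dn B$ has $\tp(x)=t$ and
$\tp(z)=r$.
\item The mirror image of (2) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
List the pairs $r_i\subsetneq t_i$ that are open in both directions.
Define successively
\[
S_i=\{y\in[t_i]\mid r_i\in\Nb(y)\}
\setminus\up\dn\up\dn\bigcup_{j<i}S_j .
\]
This choice ensures:
\begin{quote}
$(*)$ If $i\neq j$, no world of $\dn S_i$ has a common upper bound with a
world of $\dn S_j$.
\end{quote}
Put $B_i=[r_i]\cap\dn S_i$ and $T_i=[t_i]\cap\dn S_i\cap\up B_i$. Then
$S_i\subseteq T_i$. No type strictly between $r_i$ and $t_i$ occurs below
$S_i$, so $T_i\cup B_i=\up B_i\cap\dn S_i$. Hence $(T_i,B_i)$ is a gate.
By $(*)$, worlds from different gates are incomparable. Therefore
$T=\bigcup_iT_i$ and $B=\bigcup_iB_i$ form a gate. Property (1) is
immediate from the choice of the $S_i$.

For (2), let $y\in T_i$. The first assertion follows from $(*)$. Take
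$r=r_i$, and let $(x,z)$ be as stated. As $x$ is a common upper bound of
$y$ and $z$, property $(*)$ gives $z\in\dn B_i$. Thus
\[
\tp(z)\subseteq r_i\subsetneq t_i\subseteq\tp(x).
\]
Both $r_i$ and $t_i$ occur below $x$. Since $\tp(z)\in\Nb(x)$, the two
outer inclusions are equalities.

For (3), the first assertion again follows from $(*)$. Let $b\in B_i$,
and let $(x,p)$ be an upward step with $x\leq b$ and $p\in\up T$. Now
$(*)$ gives $p\in\up T_i$. Both $r_i$ and $t_i$ occur above $x$, so the
same reasoning gives $\tp(x)=r_i$ and $\tp(p)=t_i$. The required open pair
is $(t_i,r_i)$. \qed
\end{proof}

\subsection{The One-way Gate}

\begin{lemma}\label{oneway}
There are definable sets $U,H,L$ which, with $(T,B)$, satisfy (P1)--(P3)
and the following conditions.
\begin{enumerate}
\item Every step is a legal move.
\item Every world of $V$ that starts a downward step is joined to $T$ by
four moves inside $V$.
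\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ consist of the worlds outside $N$ that start a downward step, and
put $U=\up Y$. The downset $\dn\up\dn T$ is contained in $N$, so it is
disjoint from $U$. In particular $T\cup B\subseteq V$. If $x\in V$ starts
a downward step, then $x\in N$. Hence
$x\geq x_1\leq x_2\geq x_3\leq x_4\in T$ for some worlds
$x_1,\dots,x_4$ in $\dn\up\dn T$. This proves (2).

\medskip\noindent\textbf{Candidates.}
Let $Y_0$ consist of those $y\in Y$ with no world of $Y$ of strictly
smaller type below them. It is definable, and $U=\up Y_0$. Fix an
enumeration of the types. The \emph{kind} of $y\in Y_0$ is $(t,r)$, where
$t=\tp(y)$ and $r$ is the first type reached by a downward step from $y$.
By Lemma~\ref{twoway}(1), the reverse pair $(r,t)$ is closed. For such a
$y$ and any $m\leq y$ we have:
\begin{description}
\item[\rm(i)] if $m\in U$, then $\tp(m)=t$;
\item[\rm(ii)] if $m\in V\cap\up[r]$, then $\tp(m)=r$.
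\end{description}
Item (i) follows from the definition of $Y_0$. For (ii), the type of $m$
is $r$ or $t$, because $r\in\Nb(y)$. If it were $t$, then $m$ would start
a downward step to $[r]$. As $N$ is an upset, we would have
$m\in Y\subseteq U$.

\medskip\noindent\textbf{Selection.}
For $y,y'\in Y_0$, write $y\Rightarrow y'$ if there are worlds with
\[
y\geq z\leq z'\geq x\leq p\geq m\leq y',
\]
where $z'\in V$, $m\in U$ and $(x,p)$ is an upward step. Preimages of
definable sets under $\Rightarrow$ are definable.

We carry out the semi-kernel construction of \cite{cl} on whole kinds.
Order the kinds linearly. In a first pass, in increasing order, retain a
world unless it has an arrow to a retained world of an earlier kind. In a
second pass, in decreasing order, select a retained world unless it has
an arrow to a selected world of a later kind. The selected worlds form a
definable set $Y'$. No arrow joins members of $Y'$ of different kinds,
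and every member of $Y_0$ reaches $Y'$ by at most two arrows.

Let $B'$ consist of the worlds of type $r$ below a member of $Y'$ of kind
$(t,r)$, as $(t,r)$ ranges over the kinds. Put
\[
H=\up B'\cap\dn Y'\cap U,\qquad L=\up B'\cap\dn Y'\cap V .
\]
Then $Y'\subseteq H$, and $B'\subseteq L$ by (i). So $(H,L)$ is a gate and
(P1) holds. All downward moves, all moves inside $U$ and all moves inside
$V$ are legal.

\medskip\noindent\textbf{Steps are legal.}
Suppose that an upward step $(x,p)$ is illegal. Then $x\leq b\in L$ and
$p\geq m\in H$ for some $b,m$. Choose $y_1,y_2,y_3\in Y'$ and $b'\in B'$
with
\[
m\leq y_1,\qquad b'\leq b\leq y_2,\qquad b'\leq y_3,
\]
where $y_3$ has kind $(t,r)$ and $\tp(b')=r$. Both $y_2\Rightarrow y_1$
and $y_3\Rightarrow y_1$ hold, with $z=b'$ and $z'=b$. So all three worlds
have kind $(t,r)$. By (i) and (ii), $\tp(m)=t$ and $\tp(b)=r$. Hence
\[
\tp(x)\subseteq r\subsetneq t\subseteq\tp(p).
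\]
Both $r$ and $t$ occur above $x$, at $b$ and $y_2$. Since
$\tp(p)\in\Nb(x)$, the step has types $(r,t)$. But this pair is closed, a
contradiction. This proves (1).

\medskip\noindent\textbf{The remaining premises.}
Each arrow now consists of six legal moves. From any world of $U$, one
downward move and at most two arrows lead to $Y'\subseteq H$. This is (P2).

From a world of $L$, move down to $B'$. The type reached is the second
component of an open pair, so (C) lets us take steps indefinitely. Stop
at the first world that lies in $U$ or starts a downward step. There is
one, since upward steps strictly increase the type. The part of this
ascent inside $V$ is a single legal move. We have thus either reached $U$
in three legal moves, or reached in two legal moves a world to which (2)
applies. This gives (P3). \qed
\end{proof}

\subsection{The Forks}

We first show that finitely many pairs of fork parameters can be replaced
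by a single pair.

\begin{lemma}\label{glue}
Fix $k\geq1$ and finitely many pairs $(A^i,A'^i)$ of definable convex
sets. There are definable convex sets $A,A'$ such that
\[
\textstyle\bigcup_i\Fork_k(A^i,A'^i)
\subseteq\langle\Omega\rangle^2\Fork_k(A,A').
\]
\end{lemma}

\begin{proof}
Let $k$ be odd; for even $k$ reverse the arrows. Define successively
\[
F_i=\Fork_k(A^i,A'^i)\setminus\up\bigcup_{j<i}O_j,
\qquad O_i=\Omega\cap\dn F_i .
\]
The $O_i$ are disjoint downsets of the convex set $\Omega$. So they are
convex, and worlds from different $O_i$ are incomparable. Consequently
\[
A=\bigcup_i(A^i\cap O_i),\qquad A'=\bigcup_i(A'^i\cap O_i)
\]
are convex. If $x\in F_i$, its witnesses $p,z$ lie in $O_i$, and no other
$O_j$ has a world above $p$. The same witnesses therefore show that
$x\in\Fork_k(A,A')$. Finally, every world of $\Fork_k(A^i,A'^i)$ lies
above a world of some $O_j$, which lies below a world of $F_j$. \qed
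\end{proof}

For types $s,u\subsetneq t$, define
\begin{equation}\label{basic}
A=[t]\cup\{w\in[s]\mid t\in\Nb(w)\},\qquad
A'=\{w\mid u\subseteq\tp(w)\subseteq t\}.
\end{equation}
Both sets are definable and convex. For $A$, note that a world between
two of its members has type $s$ or $t$. In the first case it has type $t$
above it, and no type strictly between $s$ and $t$ above it. We call the
pairs \eqref{basic} and their order duals \emph{basic}. There are finitely
many basic pairs.

\begin{lemma}\label{forks}
There are definable convex fork parameters satisfying (P4) and (P5).
\end{lemma}

\begin{proof}
Fix $y\in T$. Define $E_k\subseteq D_k$ by the same recursion as $D_k$,
starting with $E_0=\{y\}$. Each world of $E_k$ is within $k$ moves of $y$
inside $\Omega$. By Lemma~\ref{glue}, to obtain (P4) it suffices to prove
that $E_{10}$ contains an exit, or that for some $k\leq6$ the set $E_k$
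meets $\Fork_k(A,A')$ for a basic pair. Suppose that neither happens.

Call a step $(p,x)$ a \emph{$k$-step} if $p\in E_k$, $x\in\Omega$, and:
\begin{itemize}
\item for odd $k$, it is upward and no world of type $\tp(x)$ above $p$
is in $D_{k-1}$;
\item for even $k$, it is downward and no world of type $\tp(x)$ below
$p$ is in $D_{k-1}$.
\end{itemize}
In either case $x\in E_k\setminus D_{k-1}$.

\medskip\noindent\textbf{Starting.}
Take the open pair $(r,\tp(y))$ from Lemma~\ref{twoway}(2). By (C) there
is a step $(y,x)$ with $\tp(x)\neq r$. We have $x\notin U$, since the step
is legal and $y$ is not an exit. We also have $x\notin\dn B$: this is
clear for an upward step, and follows from Lemma~\ref{twoway}(2) for a
downward one. So $x\in\Omega$. All worlds of $T$ comparable with $y$ have
type $\tp(y)$. Hence $(y,x)$ is a $1$-step if it is upward, and a $2$-step
if it is downward.

\medskip\noindent\textbf{Staying in $\Omega$.}
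Let $(p,x)$ be a $k$-step with $k\leq7$. By (C), choose a step $(x,z)$ with
$\tp(z)\neq\tp(p)$. Again $z\notin U$, since $x$ is not an exit. Suppose
that $z\in\dn B$, so that the new step is downward. If $k\geq2$, then
$x\notin D_1$, so $x\notin\up T$ and $x$ is an exit. If $k=1$, then
$y\leq p\leq x$ and $\tp(x)\neq\tp(y)$, contrary to Lemma~\ref{twoway}(2).
Therefore $z\in\Omega$.

\medskip\noindent\textbf{Continuing in the same direction.}
If the two steps have the same direction, then $(x,z)$ is again a
$k$-step. For $k=1$ this follows from the first assertion of
Lemma~\ref{twoway}(2). For $k\geq2$ it follows because $x\notin D_{k-1}$
and $D_{k-1}$ is closed, within $\Omega$, in the opposite direction. As
there are finitely many types, the direction must eventually change.

\medskip\noindent\textbf{Turning.}
If the steps have opposite directions, call $x$ the $k$-th turning point.
Suppose that $k\leq6$ is odd; the even case is dual. Let $s,t,u$ be the
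types of $p,x,z$, and take the basic pair \eqref{basic}. Since
$u\in\Nb(x)$ and $s\neq u$ occurs below $x$, we have $u\not\subseteq s$.
Thus $p\in A\setminus A'$, $[u]\subseteq A'\setminus A$ and
$A\cap A'=[t]$. By the definition of a $k$-step, $p\in D_k$ and
$p\notin\dn(D_{k-1}\cap A\cap A')$. If any world of type $u$ below $x$
were in $D_k$, we would have $x\in\Fork_k(A,A')$. So there is no such
world, and $(x,z)$ is a $(k+1)$-step.

\medskip\noindent\textbf{Finding an exit.}
We therefore reach a sixth and a seventh turning point. Both lie in
$E_7\setminus D_5$, and one of them, say $w_0$, starts a downward step.
Lemma~\ref{oneway}(2) gives moves along $w_0,\dots,w_4$ inside $V$ with
$w_4\in T$. Let $w_j$ be the first of these worlds in $\up T\cup\dn B$.
Then $j\geq1$, and all earlier worlds lie in $\Omega\setminus\up T$.

If $w_j\in\up T$, then $w_j\in D_1$ and so $w_0\in D_5$, which is false.
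Hence $w_j\in V\cap\dn B$. Since $w_{j-1}\notin\dn B$, we have
$w_{j-1}\geq w_j$. So $w_{j-1}$ is an exit in $E_{10}$, contrary to our
supposition. This proves (P4).

For (P5), take the mirror image of the argument, using
Lemma~\ref{twoway}(3). Of $U$ and $V$ we have used only the convexity of
$V$, the inclusion $T\cup B\subseteq V$, and the two numbered assertions
of Lemma~\ref{oneway}. These apply equally in the mirror image: one of
two successive turning points still starts a downward step, and the four
moves still end in $\up T\cup\dn B$. \qed
\end{proof}

\subsection{Main Completeness Proof}

\begin{theorem}[Completeness]\label{complete}
Every rule valid on all finite di-trees is derivable from $\DT$.
\end{theorem}

\begin{proof}
Suppose that $\Gamma/\varphi$ is not derivable, and let $\Theta$ be the
closure of $\Gamma$ under global consequence and instances of $\DT$. For
each $\psi\notin\Theta$, choose a model of $\Theta$ in which $\psi$ does
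not hold. Exactly the formulae of $\Theta$ hold in the disjoint union of
these models. Fix this union, and let $\Sigma$ consist of the subformulae
of $\Gamma\cup\{\varphi\}$.

Lemmas~\ref{twoway}, \ref{oneway} and~\ref{forks} give definable convex
sets satisfying (P1)--(P5). By Lemma~\ref{terms}, $U\cup T=\emptyset$. By
Lemma~\ref{oneway}(2), there is no downward step. An open pair would, by
(C), give an infinite sequence of steps, and these could not all be
upward. So there is no open pair.

Every type contains $\Gamma$, and some type omits $\varphi$.
Lemma~\ref{build} now gives a finite di-tree on which $\Gamma/\varphi$
fails. \qed
\end{proof}

\begin{corollary}
The rule $\DT$ is admissible but not derivable in $\BiInt$.
\end{corollary}

\begin{proof}
If the premises of an instance are theorems, its conclusion is valid on
all finite di-trees by Theorem~\ref{sound}. It is then a theorem by
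\cite{bg}. Example~\ref{diamond} shows that the rule is not derivable. \qed
\end{proof}

\begin{corollary}
The quasivariety generated by the upset algebras of finite di-trees is
defined by the bi-Heyting identities and one quasi-identity.
\end{corollary}

\begin{proof}
Global consequence is algebraised by bi-Heyting algebras \cite{ds}, with
$\varphi$ corresponding to the equation $\varphi=\top$. Under this
correspondence, Theorems~\ref{sound} and~\ref{complete} say that the
quasi-identities of the upset algebras of finite di-trees are exactly the
consequences of $\DT$. \qed
\end{proof}

\section{Frames with Cycles}\label{cycles}

We use a rule that describes a finite frame, in the manner of Jankov's
characteristic formulae \cite{jankov}.

\begin{lemma}\label{minor}
Let $P$ be a finite frame whose diagram has the complete graph $K_{d+1}$
as a minor. There is a rule that fails on $P$ and that fails on a finite
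frame only if its diagram has a non-empty minor of minimum degree at
least $d$.
\end{lemma}

\begin{proof}
Choose disjoint, connected, pairwise adjacent sets $S_0,\dots,S_d$ in the
diagram of $P$, and a world $a_0\in S_0$. Use a parameter $C_a$ for each
$a\in P$. The premises say that these sets partition the worlds, that
$C_a\subseteq\dn C_b$ and $C_b\subseteq\up C_a$ when $a\leq b$, and that
$C_a\cap\dn C_b=\emptyset$ otherwise. The conclusion is
$C_{a_0}=\emptyset$. Singletons refute this rule on $P$.

Suppose that it fails on a finite frame. If $a,b$ are adjacent in $P$,
each world of $C_a$ has a monotone path to $C_b$, and this path lies in
$C_a\cup C_b$. Put $Z_i=\bigcup_{a\in S_i}C_a$. Then $Z_0\neq\emptyset$,
and each component of $Z_i$ is adjacent to a component of each other
$Z_j$. Contracting these components and deleting all other vertices gives
the required minor. \qed
\end{proof}

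\begin{corollary}
A finite frame validates $\DT$ iff its diagram is a forest.
\end{corollary}

\begin{proof}
For forests, apply Theorem~\ref{sound} to each component. If the diagram
has a cycle, Lemma~\ref{minor} with $d=2$ gives a rule that fails on the
frame but is valid on all finite di-trees. By Theorem~\ref{complete},
$\DT$ also fails on the frame. \qed
\end{proof}

A \emph{cactus} is a connected graph in which each edge lies on at most
one cycle. Cacti are outerplanar and have treewidth at most two.

\begin{theorem}\label{nfa}
Let $\mathcal C$ be a class of finite frames whose diagrams exclude some
fixed graph as a minor. Suppose that $\mathcal C$ contains every finite
frame whose diagram is a cactus. Then no finite set of rules derives
exactly the rules valid on $\mathcal C$.
\end{theorem}

\begin{proof}
By Mader's theorem \cite{mader}, graphs that exclude a fixed minor have
bounded average degree. Choose $d\geq2$ so that no diagram from
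$\mathcal C$ has a non-empty minor of minimum degree at least $d$. Let $R$
be a finite set of rules valid on $\mathcal C$, each with at most $n$
subformulae, and put $\ell=4(2^n+1)$.

Form a frame $P$ from $K_{d+1}$ by replacing each edge with a zigzag
\[
v_0<v_1>v_2<\cdots>v_{2\ell},
\]
whose ends are the original vertices. By Lemma~\ref{minor}, some rule
valid on $\mathcal C$ fails on $P$. It suffices to show that $R$ is valid
on $P$.

Suppose that a rule of $R$ fails in a model on $P$, with its conclusion
false at $x$. Take types over the subformulae of that rule. Choose an
original vertex $v$ within distance $\ell$ of $x$. On each zigzag starting
at $v=v_0$, there are indices $\ell\leq i<j<2\ell$, both divisible by
four, with $\tp(v_i)=\tp(v_j)$. Keep $v_0,\dots,v_j$ and identify $v_j$
with $v_i$. Discard the rest of $P$.

The resulting frame contains $x$, and its diagram is a cactus. Types still
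increase along the order, and each remaining world has neighbours of all
the types that it had before. Distinct comparable worlds of $P$ are
adjacent, so Lemma~\ref{truth} applies with each world as its own witness.
The rule therefore fails on a frame in $\mathcal C$, a contradiction. \qed
\end{proof}

\begin{corollary}
For $w\geq1$, the rules valid on all finite frames with diagrams of
treewidth at most $w$ are finitely axiomatisable iff $w=1$.
\end{corollary}

\section{Conclusions and Future Work}\label{conclusion}

Finite di-trees validate the same formulae as arbitrary frames, but more
rules, and one admissible rule accounts for the whole difference. For
every larger bound on treewidth the valid formulae are again those of
$\BiInt$, but no finite set of rules suffices.

We have not tried to minimise $\DT$, and we do not know how few atoms a
complete rule can have. Theorem~\ref{nfa} also leaves open the
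minor-closed classes of diagrams that properly extend the forests but
omit some cactus. A first case is the class of graphs with at most one
cycle in each component.

\end{document}
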